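# Root-$n$ estimation of the response space in sparse function-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a wavelet transformation, a function-on-function linear model becomes a regression of $n$ curves on $p$ scalar predictors, of which $s$ are active. Luo, Qi and Wang (2016) estimated the response components of the signal at the rate $\sqrt{s\ln p/n}$ under a restricted eigenvalue condition. We show that, for Gaussian noise with unknown covariance and for every fixed design, the span of these components can be estimated at the rate $n^{-1/2}$, with no dependence on $s$ or $p$. We require that the rank and bounds on the sparsity and noise size be known, that $s\ln(ep/s)$ and the effective dimension of the noise be small relative to $n$, and that the weakest component exceed a threshold. For fixed rank, fixed noise level and a signal bounded away from zero, the estimate is asymptotically equivalent to an oracle that knows the true scores whenever $s\ln(ep/s)=o(n)$. We also bound the error for the span of any leading components that are separated from the rest. Lower bounds for suitable designs show that these rates are minimax for fixed rank and $s\le p^{\vartheta}$, $\vartheta<1/2$, and that the constant in the threshold is exact when $s=p^{o(1)}$ and the effective noise dimension is $o(s\ln p)$. Arbitrary designs are handled by a subset search. A polynomial-time version needs the restricted eigenvalue condition and a stronger signal.

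**MSC 2020 subject classifications:** 62J05, 62R10, 62C20.

**Keywords and phrases:** Function-on-function regression, signal compression, oracle inequality, randomization, minimax rate.

## 1. Introduction

In function-on-function regression, a response curve is explained by integrals of predictive curves against unknown kernels. Expanding the predictive curves in wavelets gives the model
$$\mathbf Y(t)=\beta_0(t)\mathbf 1_n+\mathbf X\boldsymbol\beta(t)+\boldsymbol\varepsilon(t),\qquad 0\le t\le1, \tag{1.1}$$
where $\mathbf X$ is a fixed $n\times p$ matrix and at most $s$ coefficient functions are nonzero. The covariance $\Gamma$ of a noise curve is unknown and has no special structure.

Luo, Qi and Wang [17] used the singular value decomposition of the signal to write $\mathbf X\boldsymbol\beta(t)=\sum_{k\le K}\mathbf X\alpha_kw_k(t)$. The curves $w_k$, with strengths $\mu_k=\|w_k\|^2$, span the part of the response that the predictors can move. Their Theorems 4.2 and 4.3 give oracle inequalities for this expansion, including
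$$\|\widehat w_k-w_k\|\lesssim\kappa^{-1}\sqrt{\operatorname{tr}\Gamma}\,\sqrt{s\ln p/n}. \tag{1.2}$$
They assume Gaussian noise, a restricted eigenvalue $\kappa>0$, separated and comparable $\mu_k$, conditions on the norms $\|\alpha_k\|_1$, and $n\mu_1\gtrsim\kappa^{-2}(\operatorname{tr}\Gamma)\,s\ln p$.

Related results concern vector responses. Bunea *et al.* [4] and She [21] obtained oracle inequalities for sparse reduced-rank regression with white noise. The optimal error for the whole signal contains $\sqrt{s\ln(ep/s)/n}$, so a direct perturbation argument from such a bound retains this term. Cai and Zhang [7] showed that left and right singular subspaces have different rates in white noise. Cai *et al.* [5] found sharp subspace rates in multitask regression, and showed that anisotropic errors can bias spectral estimates. Zheng *et al.* [24] debiased the right factors of a sparse regression under near-orthogonality conditions.

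The closest precedent that we know is instrumental variable regression, which corresponds to a signal of rank one. Belloni *et al.* [2] obtained root-$n$ estimates when $s^2\ln^2p=o(n)$, and by sample splitting when $s\ln p=o(n)$. They allow non-Gaussian errors but impose eigenvalue conditions on the design. Splitting also needs a fit from one half of the rows to predict the other half. This can fail completely under a restricted eigenvalue condition, as the identity design shows. Gaussian data fission [15, 18, 22] avoids splitting rows, but it needs $\Gamma$ to produce independent pieces; see Dharamshi *et al.* [9].

In this paper, we construct instruments that need neither splitting nor $\Gamma$. Let $\Pi_k$ be the projection onto $\operatorname{span}(w_1,\dots,w_k)$, and let $\|\Gamma\|\le\sigma^2$, $\operatorname{tr}\Gamma\le\nu^2$ and $\sigma\le\nu$. For fixed rank and confidence level, and for every design, we estimate $\Pi_k$ at the rate
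$$\frac{\nu}{\sqrt{n\mu_k}}+\frac{\rho\min(\rho,\sqrt{\mu_{k+1}})}{\mu_k},\qquad \rho^2\asymp\frac{\sigma^2s\ln(ep/s)+\nu^2}{n}. \tag{1.3}$$
This holds if $\mu_{k+1}\le3\mu_k/5$ and $\rho$ is a small fraction of $\min(\sigma,\sqrt{\mu_k})$. For the full span, $\mu_{k+1}=0$, so the factor $\kappa^{-1}\sqrt{s\ln p}$ in (1.2) disappears. In the very sparse regime of Section 4, the minimax error for the full span drops from order one to the parametric rate as $n\mu_K$ crosses $2\sigma^2s\ln p$. We also recover the other error bounds of [17] under weaker conditions, by more standard arguments.

Section 2 fixes the notation, and Section 3 describes the estimates. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2. The transformed model

We identify a vector $A$ of curves with the operator $f\mapsto(\langle A_i,f\rangle)_i$ on $L^2[0,1]$. We write $A^{\mathrm T}$ for its adjoint, $\|A\|$ for its operator norm, $\|A\|_{L^2}$ for its Hilbert–Schmidt norm, and $\operatorname{sv}_j(A)$ for its $j$-th singular value. As in [17], $\|A\|_{1,2}^2=\int_0^1\|A(t)\|_1^2\,dt$.

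The columns of $\mathbf X$ are centered. Expressing (1.1) in an orthonormal basis of $\mathbf 1_n^\perp$ removes the intercept and preserves independent Gaussian noise. We therefore work with $m=n-1$ rows:
$$Y=\Theta+E,\qquad \Theta=X\beta=\sum_j\sqrt{n\mu_j}\,\gamma_ju_j^{\mathrm T}.$$
The sum is a singular value decomposition, with $\mu_1\ge\mu_2\ge\cdots$ and $\mu_j=0$ beyond the rank. For $\mu_k>0$, put
$$w_k=\sqrt{\mu_k}\,u_k,\quad \alpha_k=\beta u_k/\sqrt{\mu_k},\quad \Pi_k=\sum_{j\le k}u_ju_j^{\mathrm T},\quad \beta_k=\beta\Pi_k,\quad L_k=[\gamma_1,\dots,\gamma_k].$$
Let $L$ collect all $\gamma_j$ with $\mu_j>0$.

**Condition 1.** The rows of $E$ are independent $N(0,\Gamma)$ curves, with $\|\Gamma\|\le\sigma^2$ and $\operatorname{tr}\Gamma\le\nu^2$. The rank of $\Theta$ is at most $K$.

**Condition 2.** At most $s$ rows of $\beta$ are nonzero, where $1\le s\le p$.

The bounds $\sigma,\nu,K,s$ are known, but $\Gamma$ is not. The next condition, due to Bickel *et al.* [3], is assumed only where we say so.

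**Condition 3.** The columns of $X$ have norm $\sqrt n$. For some $c>1$ and $\kappa>0$, we have $\|Xb\|_2\ge\kappa\sqrt n\|b_J\|_2$ whenever $|J|\le s$ and $\|b_{J^c}\|_1\le c\|b_J\|_1$.

Given a confidence parameter $x\ge1$, define
$$d=s\ln(ep/s),\qquad h=\nu^2/\sigma^2+K+x,\qquad \psi=\sigma\sqrt{h/n}.$$
The parametric rate $\psi$ does not involve $s$, $p$ or $X$.

## 3. Instrument approach

The method has two parameters, $0<\epsilon\le1/7$ and $\tau>0$. Unless stated otherwise, $\epsilon=1/7$ and $\tau=\sigma$. Set
$$D=\lceil3h/\epsilon^2\rceil,\qquad \bar\sigma^2=(1+\epsilon)^2\sigma^2+\tau^2 .$$

### 3.1. Two preliminary fits

Let $A$ have $m$ rows, which may be curves or vectors, and let $v$ be a noise level. We use one of two fits $X\widehat B$, with minimizers chosen measurably.

*Subset fit.* Let $P_J$ project onto the span of the columns of $X$ indexed by $J$, and define
$$\|A\|_{(s)}=\max\Big\{\max_{|J|\le s}\|P_JA\|,\ \tfrac12\max_{|J|\le2s}\|P_JA\|\Big\}.$$
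Then $\widehat B$ minimizes $\|A-XB\|_{(s)}$ over $B$ with at most $s$ nonzero rows and $\operatorname{rank}(XB)\le K$. For this fit, put
$$r=\sqrt D+\sqrt s+\sqrt{2(d+x)},\qquad r_*=4r,\qquad \rho=\sigma\sqrt{(d+h)/n}.$$

*Group Lasso fit* [16]. Whenever this fit is used, Condition 3 is assumed. Here $\widehat B$ minimizes $\frac12\|A-XB\|_{L^2}^2+\lambda\sqrt n\sum_j\|B_j\|$, where
$$\lambda=2\lambda_0\frac{c+1}{c-1},\qquad \lambda_0=v\big\{\sqrt D+1+\sqrt{2(\ln p+x)}\big\}.$$
For this fit, put
$$r_*=\frac{6\lambda\sqrt s}{v\kappa},\qquad \rho=\frac\sigma\kappa\sqrt{\frac{s(h+\ln p)}n}.$$

Both problems are finite-dimensional, since the rows of $B$ can be restricted to the span of the rows of $A$. The second is convex.

### 3.2. Estimation of $\Pi_k$

An oracle that knew the scores $L_k$ would use the span of the $k$ curves $L_k^{\mathrm T}Y$. Denote the projection onto this span by $\Pi_k^{\rm or}$. Estimated scores are correlated with the noise, and this biases their span. The following algorithm removes that bias.

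**Algorithm 3.1.**

1. Draw independent Brownian motions $\mathcal B_1,\dots,\mathcal B_D$. For a curve $f$, let $fV=D^{-1/2}(\int f\,d\mathcal B_l)_{l\le D}$. Independently draw an $m\times D$ matrix $\xi$ of independent $N(0,\tau^2)$ entries, and form $W=YV+\xi$.
2. Apply a preliminary fit to $W$, with $v=\bar\sigma$, and call the result $\widehat M$. Let $F$ contain its $k$ leading left singular vectors.
3. Put $R=(I-FF^{\mathrm T})W$ and
$$T=F-R(\xi^{\mathrm T}R)^{-1}\xi^{\mathrm T}F .$$
If the inverse does not exist, take $T=F$.
4. Let $\Pi_k^{\rm ins}$ be the projection onto the span of the $k$ curves $T^{\mathrm T}Y$.

Given $Y$, the columns of $YV$ are independent $N(0,YY^{\mathrm T}/D)$ vectors. Step 1 therefore needs only the Gram matrix of the curves.

The reason for step 3 is that $E=E^\circ+\tau^{-2}\xi\Omega^{\mathrm T}$, where $\Omega$ depends on $\Gamma$, and $E^\circ$ is independent of $W$ given $V$. Since $T^{\mathrm T}\xi=0$, the term containing $\Omega$ cancels exactly. The instruments $T$ depend on $\xi$, but they lie in a space of dimension at most $D+k$ that is determined by $W$. They can thus fit only about $D$ coordinates of $E^\circ$, however complex the preliminary fit is.

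Adding noise is the device of data fission [15, 18, 22], and Gaussian sketching is standard [10]. The correction is related in spirit to the decorrelated instruments of Kleibergen [14] and to degrees-of-freedom corrections [1, 23]. We have not seen this exact cancellation used before.

### 3.3. Estimation of $\alpha_k$ and $w_k$, and the final choice

Apply the preliminary fit to $Y$, with $v=\sigma$, to obtain $\widehat\beta$. We estimate $G=\Theta^{\mathrm T}\Theta/n$ by
$$\widehat G=n^{-1}\{Y^{\mathrm T}Y-(Y-X\widehat\beta)^{\mathrm T}(Y-X\widehat\beta)\}.$$
This is an operator version of the calibrated estimate of explained variance of Cai and Guo [6]. From its leading eigenpairs $(\widehat\mu_j,\widehat u_j)$, define
$$\widehat w_k=\sqrt{\widehat\mu_k}\,\widehat u_k,\quad \widehat\alpha_k=\widehat\beta\widehat u_k/\sqrt{\widehat\mu_k},\quad \Pi_k^{\rm cov}=\sum_{j\le k}\widehat u_j\widehat u_j^{\mathrm T},\quad \widehat\beta_k=\widehat\beta\,\Pi_k^{\rm cov}.$$
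Our final estimate is $\widehat\Pi_k=\Pi_k^{\rm ins}$ if $\operatorname{sv}_{k+1}(X\widehat\beta)\le2\sigma r_*$, and $\widehat\Pi_k=\Pi_k^{\rm cov}$ otherwise.

## 4. Oracle inequalities and their optimality

Throughout, $1\le k\le K$. The positive constants $C$ and $c_0$ may change between statements. They are absolute, except that they may depend on $c$ when the group Lasso is used. Probabilities include the randomization.

We first compare the instrument estimate with the oracle. This comparison uses neither sparsity nor the linear model.

**Theorem 4.1.** *Assume Condition 1 and let $\tau\ge\sigma$. In step 2, let $\widehat M$ be any measurable function of $W$. Put*
$$\varrho=n^{-1/2}\|\widehat M-\Theta V\|+\sqrt{\mu_{k+1}}+\tau\sqrt{h/n}.$$
*On an event of probability at least $1-11e^{-x}$, the inequality $\varrho\le c_0\min(\tau,\sqrt{\mu_k})$ implies $\|\Pi_k^{\rm or}-\Pi_k\|\le C\psi/\sqrt{\mu_k}$ and*
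$$\|\Pi_k^{\rm ins}-\Pi_k^{\rm or}\|\le C\Big(\frac\sigma\tau+\frac\varrho\sigma+\frac\varrho{\sqrt{\mu_k}}\Big)\frac{\psi}{\sqrt{\mu_k}}+C\frac{\varrho\sqrt{\mu_{k+1}}}{\mu_k}.$$

For the full span, the preliminary fit thus needs only a small constant error. Combining Theorem 4.1 with the fits of Section 3.1 gives the main inequality.

**Theorem 4.2.** *Assume Conditions 1 and 2, and use either fit.*

*(a) If $\mu_{k+1}\le3\mu_k/5$ and $\rho\le c_0\min(\sigma,\sqrt{\mu_k})$, then with probability at least $1-15e^{-x}$,*
$$\|\widehat\Pi_k-\Pi_k\|\le C\left\{\frac{\psi}{\sqrt{\mu_k}}+\frac{\rho\min(\rho,\sqrt{\mu_{k+1}})}{\mu_k}\right\}.$$

*(b) Let $K,\sigma,\nu,c$ be fixed and let $\mu_K$ be bounded away from zero. Put $\pi_n=d/n$ for the subset fit and $\pi_n=s\ln(ep)/(n\kappa^2)$ for the group Lasso. If $\pi_n\to0$, then the choices $\tau=\sigma\pi_n^{-1/4}$ and $x=\ln(1/\pi_n)$ give*
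$$\sqrt n\,\|\Pi_K^{\rm ins}-\Pi_K^{\rm or}\|\to0\quad\text{in probability}.$$

With the subset fit, nothing is assumed about $X$. Neither fit needs gaps among the first $k$ strengths or a bound on $\mu_1/\mu_k$. The requirement $\rho\le c_0\sigma$ does not appear in [17]. For the subset fit, it says that $d+h$ is a small fraction of $n$.

The oracle in part (b) uses the curves $w_j+n^{-1/2}\gamma_j^{\mathrm T}E$, whose errors are independent $N(0,\Gamma/n)$. So $\Pi_K^{\rm ins}$ inherits any root-$n$ limit law of their span.

With less added noise, the parametric rate holds under a signal condition with an explicit leading constant.

**Theorem 4.3.** *Assume Conditions 1 and 2. Fix $0<\epsilon\le1/7$, take $\tau=\epsilon\sigma$, and use the subset fit. There are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, such that the following holds. If $d+h\le c_\epsilon n$ and*
$$\sqrt{n\mu_K}\ge(1+5\epsilon)\,\sigma\big(\sqrt{2d}+\sqrt s+5\sqrt D\big), \tag{4.1}$$
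*then with probability at least $1-15e^{-x}$,*
$$\|\Pi_K^{\rm ins}-\Pi_K\|\le C_\epsilon\frac{\psi}{\sqrt{\mu_K}},\qquad \max_{j\le K}\|w_j-\Pi_K^{\rm ins}w_j\|\le C_\epsilon\psi .$$

We next turn to lower bounds. For $\mu>0$ and $\mu'\ge0$, let $\mathcal P$ contain the pairs $(\beta,\Gamma)$ that satisfy Conditions 1 and 2 with $K=k+1$, and have $\mu_k\ge\mu$ and $\mu_{k+1}\le\min(\mu',3\mu_k/5)$. Put $\rho_0^2=\sigma^2s\ln p/n$.

**Theorem 4.4.** *Fix $k\ge1$, $c>1$, $0\le\vartheta<1/2$ and $0<b<b_\vartheta=(\sqrt{1-\vartheta}-\sqrt\vartheta)^2$. Suppose that $s\to\infty$, $s\le p^{\vartheta+o(1)}$, $s\ln p=o(n)$ and $\nu^2\ge2\sigma^2$. There is a sequence of designs satisfying Condition 3 with $\kappa=1/5$ for which the following hold. The infima are over all estimates, randomized or not.*

*(a) If $\mu\le2b\rho_0^2$, then, even for $\mu'=0$,*
$$\liminf_n\ \inf_{\widehat\Pi}\sup_{\mathcal P}P\big(\|\widehat\Pi-\Pi_k\|\ge1/2\big)\ge1/2 .$$

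*(b) If $\mu\ge\rho_0^2+\nu^2/n$, then for some $c_1>0$ depending only on $\vartheta$,*
$$\liminf_n\ \inf_{\widehat\Pi}\sup_{\mathcal P}P\left(\|\widehat\Pi-\Pi_k\|\ge c_1\Big\{\frac{\nu}{\sqrt{n\mu}}+\frac{\rho_0\min(\rho_0,\sqrt{\mu'})}{\mu}\Big\}\right)\ge\frac13 .$$

In this regime, suppose that $\nu^2=o(n\sigma^2)$ and that $\mu$ exceeds a large multiple of $\rho_0^2+\nu^2/n$. Then Theorems 4.2(a) and 4.4(b) show that (1.3) is the minimax rate for these designs.

Now take $s=p^{o(1)}$ and $\nu^2=o(\sigma^2s\ln p)$, so that $b_0=1$ and $d\sim s\ln p$. Theorems 4.3 and 4.4 then give, for a fixed rank $K$ and each fixed $\eta>0$,
$$\text{minimax error for }\Pi_K\ \asymp\ \begin{cases}1,& n\mu\le(2-\eta)\sigma^2s\ln p,\\ \nu/\sqrt{n\mu},& n\mu\ge(2+\eta)\sigma^2s\ln p.\end{cases}$$
Reeves *et al.* [20] found an all-or-nothing transition for a sparse regression vector. The transition here leads directly to the parametric rate.

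For completeness, we record bounds for the individual components. They follow from familiar calibration and relative perturbation arguments [6, 13]. Let
$$g_k=\min_{j\ne k}\frac{|\mu_j-\mu_k|}{\mu_j+\mu_k},\qquad \phi_k=\frac1{g_k}\Big(\psi+\frac{\rho^2}{\sqrt{\mu_k}}\Big).$$

**Proposition 4.5.** *Assume Conditions 1 and 2, and use either fit. With probability at least $1-3e^{-x}$, for every $k$ with $\phi_k\le c_0\sqrt{\mu_k}$ and a suitable sign of $\widehat u_k$,*
$$\|\widehat w_k-w_k\|\le C\phi_k,\qquad n^{-1/2}\|X(\widehat\alpha_k-\alpha_k)\|_2\le C(\rho+\phi_k)/\sqrt{\mu_k}.$$
*If $\phi_j\le c_0\sqrt{\mu_j}$ for all $j\le k$, then also*
$$n^{-1/2}\|X(\widehat\beta_k-\beta_k)\|_{L^2}\le C\Big(\sqrt k\,\rho+\sum_{j\le k}\phi_j\Big).$$
*For the subset fit under Condition 3, $\|\widehat\alpha_k-\alpha_k\|_1$ and $\|\widehat\beta_k-\beta_k\|_{1,2}$ are at most $2\sqrt s/\kappa$ times the corresponding prediction bounds.*

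To compare with [17], take $\sigma^2=\|\Gamma\|$ and $\nu^2=\operatorname{tr}\Gamma$. Their confidence level is reached with $x\asymp(\nu/\sigma)^2\ln p$. Under their hypotheses, with a large enough constant in their signal condition, $K$ and $1/g_k$ are bounded and the subset fit has $\phi_k\lesssim\rho\lesssim\nu\sqrt{s\ln p/n}$ and $\phi_k\le c_0\sqrt{\mu_k}$. Our estimates therefore satisfy every error bound in their Theorems 4.2 and 4.3, up to constants, with one factor $\kappa^{-1}$ removed.

## 5. Discussion

For the full response space, sparsity determines whether estimation is possible, but it does not affect the rate once the threshold is passed. For a leading subspace, it reappears through the next component, by the amount given in (1.3). The prediction bounds retain the usual sparse term.

The exact cancellation uses Gaussian noise and fully observed curves, as does the theory in [17]. We have not studied adaptation to $s,K,\sigma,\nu$. The constant $2$ is attained by an exhaustive search, and we do not claim it in polynomial time. The lower bounds concern particular well-conditioned designs with $s\le p^\vartheta$, $\vartheta<1/2$, and other designs may be easier.

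## Appendix A: Proofs of theorems

### A.1. Preliminaries

We use two Gaussian bounds. Let $N$ have independent $N(0,\Lambda)$ rows, and let $P$ be a fixed projection of rank at most $q$. With probability at least $1-e^{-y}$,
$$\|PN\|\le\sqrt{\operatorname{tr}\Lambda}+\|\Lambda\|^{1/2}(\sqrt q+\sqrt{2y}). \tag{A.1}$$
This is the Chevet–Gordon bound [10, Proposition 10.1] combined with Gaussian concentration. It extends to curves by finite-dimensional approximation. Second, for $q_1\ge q_2$, all singular values of a standard Gaussian $q_1\times q_2$ matrix lie within $\sqrt{q_2}+\sqrt{2y}$ of $\sqrt{q_1}$, with probability at least $1-2e^{-y}$ [8].

If $A$ and $A'$ each consist of $k$ curves, the projections onto their spans satisfy
$$\|\Pi_A-\Pi_{A'}\|\le\|A-A'\|/\operatorname{sv}_k(A). \tag{A.2}$$
This is trivial if the right side is at least one. Otherwise both ranks are $k$, and the left side equals $\|\Pi_A(I-\Pi_{A'})\|\le\|(A-A')(I-\Pi_{A'})\|/\operatorname{sv}_k(A)$.

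Each of $\nu^2/\sigma^2$, $K$ and $2x$ is at most $D$. When $\epsilon=1/7$, the facts $s\le d$ and $\kappa\le1$ give
$$\psi\le\rho\le\sigma r_*/\sqrt n\le C\rho. \tag{A.3}$$

**Lemma A.1.** *Let $A=XB+N$, where $B$ has at most $s$ nonzero rows and $\operatorname{rank}(XB)\le K$. Let $N$ have independent $N(0,\Lambda)$ rows with $\|\Lambda\|\le v^2$ and $\operatorname{tr}\Lambda\le Dv^2$. For either fit, with probability at least $1-2e^{-x}$, the error $\Delta=X(\widehat B-B)$ satisfies*
$$\|\Delta\|\le vr_*,\qquad \|\Delta^{\mathrm T}N\|\le v^2r_*^2/2 .$$
*For the subset fit, on the same event, $\|A-X\widehat B\|_{(s)}\le\|N\|_{(s)}\le vr$.*

*Proof.* There are at most $e^d$ sets of size $s$, and at most $e^{2d}$ unions of two such sets. So (A.1) and a union bound give $\|N\|_{(s)}\le vr$. Since $B$ is feasible, $\|A-X\widehat B\|_{(s)}\le\|N\|_{(s)}$. The range of $\Delta$ lies in the span of at most $2s$ columns. Hence $\|\Delta\|\le2\|\Delta\|_{(s)}\le4vr$ and $\|\Delta^{\mathrm T}N\|\le2vr\|\Delta\|$.

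For the group Lasso, (A.1) gives $\max_j\|X_j^{\mathrm T}N\|\le\sqrt n\lambda_0$. Let $J$ be the support of $B$. Let $S_1$ and $S_2$ be the sums of $\|\widehat B_j-B_j\|$ over $J$ and $J^c$. Condition 3 implies, for every $b\in\mathbb R^p$,
$$c\|b_J\|_1-\|b_{J^c}\|_1\le c\sqrt{s/n}\,\|Xb\|_2/\kappa .$$
Take $b=(\widehat B-B)z$, with $z$ standard Gaussian on the span of the rows of $\widehat B-B$, and average. This gives $cS_1-S_2\le c\sqrt{\pi s/(2n)}\,\|\Delta\|_{L^2}/\kappa$.

Now compare the objective at $\widehat B$ and at $B$. Since $\lambda+2\lambda_0=c(\lambda-2\lambda_0)\le2\lambda$,
$$\tfrac12\|\Delta\|_{L^2}^2+\sqrt n\lambda_0(S_1+S_2)\le\sqrt n(\lambda-2\lambda_0)(cS_1-S_2)\le\tfrac12vr_*\|\Delta\|_{L^2}.$$
Both claims follow, because $\|\Delta^{\mathrm T}N\|\le\sqrt n\lambda_0(S_1+S_2)$. ∎

### A.2. The instruments

We may assume $D\le m/100$, since the hypotheses of Theorems 4.1–4.3 imply it.

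*The sketch.* Let $(\ell_j,f_j)$ be the eigenpairs of $\Gamma$, and put $V_\Gamma=\sum_j\sqrt{\ell_j}\,f_j\,(f_jV)$. This is an operator from $\mathbb R^D$ to $L^2[0,1]$ whose columns are independent $N(0,\Gamma/D)$ curves. The vectors $u_jV$ with $\mu_j>0$ are independent $N(0,I_D/D)$.

By the two Gaussian bounds and $3h\le\epsilon^2D$, the following holds with probability at least $1-3e^{-x}$: we have $\|V_\Gamma\|\le(1+\epsilon)\sigma$, and the matrix with rows $u_jV$ has its singular values in $[1-\epsilon,1+\epsilon]$. Condition on such a $V$.

Put $M=\Theta V$ and $M_k=\Theta\Pi_kV$. Then $M_k$ has the same range as $L_k$, and
$$\operatorname{sv}_k(M_k)\ge(1-\epsilon)\sqrt{n\mu_k},\qquad \|M-M_k\|\le(1+\epsilon)\sqrt{n\mu_{k+1}}. \tag{A.4}$$
We have $W=M+N$ with $N=EV+\xi$. By the Karhunen–Loève expansion, the rows of $(E,EV,\xi)$ are independent and jointly Gaussian. A row of $N$ has covariance $V_\Gamma^{\mathrm T}V_\Gamma+\tau^2I\preceq\bar\sigma^2I_D$. Under Condition 2, Lemma A.1 therefore applies to $W$, with $B=\beta V$ and $v=\bar\sigma$.

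*The independent part of the noise.* The cross-covariance of a row of $E$ and the same row of $EV$ is $\Omega=\Gamma^{1/2}V_\Gamma$. Define
$$E^\circ=E-\tau^{-2}\xi\Omega^{\mathrm T},\qquad \omega=\bar\sigma/\tau\ge1 .$$
The cross-covariance of corresponding rows of $E^\circ$ and $N$ is $\Omega-\Omega=0$. Hence $E^\circ$ is independent of $W$. Its rows have covariance $\Gamma+\tau^{-2}\Omega\Omega^{\mathrm T}\preceq\omega^2\Gamma$.

Let $P_*$ project onto the span of the columns of $L$, $F$ and $W$. It is a function of $W$, and its rank is at most $D+2K$. Let $P_\xi$ project onto the range of $\xi$, which is independent of $EV$. With conditional probability at least $1-8e^{-x}$, the Gaussian bounds give
$$\begin{gathered}
\operatorname{sv}_D(\xi)\ge0.8\tau\sqrt m,\quad \|\xi\|\le2\tau\sqrt m,\quad \|N\|\le2\bar\sigma\sqrt m,\quad \|P_\xi EV\|\le3\bar\sigma\sqrt D,\\
\|L^{\mathrm T}\xi\|\le3\tau\sqrt D,\quad \|L^{\mathrm T}N\|\le3\bar\sigma\sqrt D,\quad \|L^{\mathrm T}E\|\le3\sigma\sqrt D,\quad \|P_*E^\circ\|\le4\omega\sigma\sqrt D.
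\end{gathered}\tag{A.5}$$
The last bound is (A.1) applied conditionally on $W$. Let $\mathcal E$ be the event that $V$ is as above and (A.5) holds. Then $P(\mathcal E)\ge1-11e^{-x}$.

**Lemma A.2.** *On $\mathcal E$, suppose that for some $0<a\le1$,*
$$\operatorname{sv}_k(F^{\mathrm T}L_k)\ge a,\qquad \max\big\{\tau\sqrt D,\ \|(I-FF^{\mathrm T})M\|,\ \|F^{\mathrm T}\xi\|\big\}\le\frac{a\tau\sqrt m}{100\omega}.$$
*Then $\xi^{\mathrm T}R$ and $L_k^{\mathrm T}T$ are invertible. The matrix $\widetilde T=T(L_k^{\mathrm T}T)^{-1}$ satisfies $\|\widetilde T\|\le3/a$,*
$$\|\widetilde T-L_k\|\le\frac2a\Big\{\|(I-L_kL_k^{\mathrm T})F\|+\frac{6\omega\|F^{\mathrm T}\xi\|}{\tau\sqrt m}\Big\}, \tag{A.6}$$
*and*
$$\widetilde T^{\mathrm T}Y=L_k^{\mathrm T}\Theta+(\widetilde T-L_k)^{\mathrm T}\Theta(I-\Pi_k)+\widetilde T^{\mathrm T}P_*E^\circ. \tag{A.7}$$

*Proof.* Expand
$$\xi^{\mathrm T}R=\xi^{\mathrm T}\xi+\xi^{\mathrm T}P_\xi EV+\xi^{\mathrm T}(I-FF^{\mathrm T})M-\xi^{\mathrm T}FF^{\mathrm T}N .$$
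By (A.5), the first term has smallest eigenvalue at least $0.64\tau^2m$. The other three have norms at most $0.06\tau^2m$, $0.02\tau^2m$ and $0.02\tau^2m$. Thus $\|(\xi^{\mathrm T}R)^{-1}\|\le2/(\tau^2m)$. Since $\|R\|\le3\bar\sigma\sqrt m$,
$$\|T-F\|\le6\omega\|F^{\mathrm T}\xi\|/(\tau\sqrt m)\le a/2 .$$
It follows that $\|(L_k^{\mathrm T}T)^{-1}\|\le2/a$ and $\|\widetilde T\|\le3/a$. As $L_k^{\mathrm T}\widetilde T=I$, we have $\widetilde T-L_k=(I-L_kL_k^{\mathrm T})\widetilde T$, which gives (A.6).

The identities $\Theta=L_kL_k^{\mathrm T}\Theta+\Theta(I-\Pi_k)$ and $L_k^{\mathrm T}\Theta(I-\Pi_k)=0$ give the first two terms of (A.7). Finally, $\xi^{\mathrm T}T=0$ and $P_*T=T$, so $\widetilde T^{\mathrm T}E=\widetilde T^{\mathrm T}P_*E^\circ$. ∎

The curves $\widetilde T^{\mathrm T}Y$ and $T^{\mathrm T}Y$ have the same span, so (A.7) describes $\Pi_k^{\rm ins}$.

### A.3. Proof of Theorem 4.1

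Work on $\mathcal E$. Here $\omega\le2$ and $D\le Ch$. Since $L_k^{\mathrm T}Y=L_k^{\mathrm T}\Theta+L_k^{\mathrm T}E$, the bound for the oracle follows from (A.2) and (A.5). Also $\psi\le\varrho$, so $\operatorname{sv}_k(L_k^{\mathrm T}Y)\ge\sqrt{n\mu_k}/2$ when $c_0$ is small.

By (A.4), $\|\widehat M-M_k\|\le2\sqrt n\varrho$. Hence $\|(I-FF^{\mathrm T})\widehat M\|=\operatorname{sv}_{k+1}(\widehat M)\le2\sqrt n\varrho$. Both $\|(I-FF^{\mathrm T})M\|$ and $\|(I-FF^{\mathrm T})M_k\|$ are then at most $4\sqrt n\varrho$. The ranges of $F$ and $L_k$ have equal dimension, so (A.4) gives
$$\|(I-L_kL_k^{\mathrm T})F\|=\|(I-FF^{\mathrm T})L_k\|\le5\varrho/\sqrt{\mu_k}.$$
With (A.5), this yields
$$\|F^{\mathrm T}\xi\|\le3\tau\sqrt D+10\tau\sqrt m\,\varrho/\sqrt{\mu_k}.$$

Put $\zeta=\sqrt{h/n}+\varrho/\sqrt{\mu_k}$, so that $\zeta\le2c_0$. For small $c_0$, Lemma A.2 applies with $a=1/2$ and gives $\|\widetilde T-L_k\|\le C\zeta$. Subtracting $L_k^{\mathrm T}Y$ from (A.7), we obtain
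$$\widetilde T^{\mathrm T}Y-L_k^{\mathrm T}Y=(\widetilde T-L_k)^{\mathrm T}\{\Theta(I-\Pi_k)+P_*E^\circ\}-\tau^{-2}L_k^{\mathrm T}\xi\Omega^{\mathrm T}.$$
Since $\|\Omega\|\le2\sigma^2$, its norm is at most $C\sqrt n\{\zeta(\sqrt{\mu_{k+1}}+\psi)+\psi\sigma/\tau\}$. The theorem follows from (A.2) and the inequality $\sqrt{h/n}\,(\sqrt{\mu_{k+1}}+\psi)\le\psi\varrho/\sigma$. ∎

### A.4. Proof of Theorem 4.2

(a) Intersect $\mathcal E$ with the events of Lemma A.1 for $Y$ and for $W$. Let $\Delta=X(\widehat\beta-\beta)$, so that $\|\Delta\|\le\sigma r_*$.

Suppose first that $\Pi_k^{\rm ins}$ is chosen. Weyl's inequality gives $\sqrt{n\mu_{k+1}}\le3\sigma r_*$. By (A.3), $\sqrt{\mu_{k+1}}\le C\rho$ and $\varrho\le C\rho$. Theorem 4.1 then gives the claim.

Otherwise $\sqrt{n\mu_{k+1}}>\sigma r_*$, so $\min(\rho,\sqrt{\mu_{k+1}})=\rho$. Direct expansion gives
$$n(\widehat G-G)=\Theta^{\mathrm T}LL^{\mathrm T}E+E^{\mathrm T}LL^{\mathrm T}\Theta+\Delta^{\mathrm T}E+E^{\mathrm T}\Delta-\Delta^{\mathrm T}\Delta .$$
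Let $Q=(G+\mu_kI)^{1/2}$. Then $\|\Theta Q^{-1}\|\le\sqrt n$ and $\|Q^{-1}\|\le\mu_k^{-1/2}$. Lemma A.1 and the bound on $\|L^{\mathrm T}E\|$ yield
$$\eta_k:=\|Q^{-1}(\widehat G-G)Q^{-1}\|\le C\big(\psi/\sqrt{\mu_k}+\rho^2/\mu_k\big). \tag{A.8}$$
For small $c_0$, we have $\eta_k\le1/10$. By the definition of $\eta_k$ and the min–max principle,
$$(1-\eta_k)Q^2\preceq\widehat G+\mu_kI\preceq(1+\eta_k)Q^2,\qquad |\widehat\mu_k-\mu_k|\le2\eta_k\mu_k. \tag{A.9}$$

Let $\widehat U=[\widehat u_1,\dots,\widehat u_k]$, $\widehat\Lambda=\operatorname{diag}(\widehat\mu_1,\dots,\widehat\mu_k)$ and $Z=(I-\Pi_k)\widehat U$. The eigenvalue equations give
$$Z=G(I-\Pi_k)Z\widehat\Lambda^{-1}+(I-\Pi_k)(\widehat G-G)\widehat U\widehat\Lambda^{-1}.$$
The first term has norm at most $(\mu_{k+1}/\widehat\mu_k)\|Z\|\le\frac34\|Z\|$. For the second, $\|(I-\Pi_k)Q\|^2\le2\mu_k$, while (A.9) gives
$$\|Q\widehat U\widehat\Lambda^{-1}\|^2\le\frac{\widehat\mu_k+\mu_k}{(1-\eta_k)\widehat\mu_k^2}\le\frac4{\mu_k}.$$
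Its norm is therefore at most $3\eta_k$. Hence $\|\Pi_k^{\rm cov}-\Pi_k\|=\|Z\|\le12\eta_k$, and (A.8) completes part (a).

(b) Here $h\le C'x$ and $\rho\le C'\sqrt{\pi_nx}$, where $C'$ denotes constants free of $n$. By Lemma A.1, $\varrho\le C(\tau/\sigma)\rho\le C'\pi_n^{1/4}\sqrt x$ with probability tending to one. Theorem 4.1, with $\mu_{K+1}=0$, then bounds $\sqrt n\|\Pi_K^{\rm ins}-\Pi_K^{\rm or}\|$ by $C'\pi_n^{1/4}x$, which tends to zero. ∎

### A.5. Proof of Theorem 4.3

Intersect $\mathcal E$ with the event of Lemma A.1 for $W$ and with $\{\|\xi\|_{(s)}\le\tau r\}$. The last event has probability at least $1-2e^{-x}$, by the same lemma. Put $r'=\bar\sigma(r+3\sqrt D)$. The range of $L=L_K$ lies in the span of at most $s$ columns of $X$, so
$$\|L^{\mathrm T}(\widehat M-M)\|\le\|\widehat M-W\|_{(s)}+\|L^{\mathrm T}N\|\le r',\qquad \|\widehat M-M\|\le4r' .$$
We have $\bar\sigma\le(1+2\epsilon)\sigma$ and $r\le\sqrt{2d}+\sqrt s+2\sqrt D$. Also $(1+\epsilon)(1+2\epsilon)\le(1-\epsilon)(1+5\epsilon)$ for $\epsilon\le1/7$. Thus (4.1) and (A.4) imply $\operatorname{sv}_K(M)\ge(1+\epsilon)r'$.

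For each unit vector $z$ in the row space of $M$, it follows that
$$\langle\widehat Mz,Mz\rangle\ge\|Mz\|(\|Mz\|-r')\ge\frac{\epsilon}{1+\epsilon}\|Mz\|^2,\qquad \|\widehat Mz\|\le5\|Mz\| .$$
In particular, $\widehat M$ has rank exactly $K$, and its range is that of $F$. Therefore
$$\|F^{\mathrm T}Mz\|\ge\langle\widehat Mz,Mz\rangle/\|\widehat Mz\|\ge(\epsilon/6)\|Mz\| .$$
The vectors $Mz$ cover all directions in the range of $L$, so $\operatorname{sv}_K(F^{\mathrm T}L)\ge\epsilon/6$.

Next, $\|(I-FF^{\mathrm T})M\|\le4r'$. The range of $F$ lies in the span of at most $s$ columns, so $\|F^{\mathrm T}\xi\|\le\tau r$. For small $c_\epsilon$, Lemma A.2 applies with $a=\epsilon/6$. Since $\Theta(I-\Pi_K)=0$, (A.7) and (A.5) give
$$\|\widetilde T^{\mathrm T}Y-L^{\mathrm T}\Theta\|\le72\,\epsilon^{-1}\omega\sigma\sqrt D\le C_\epsilon\sqrt n\,\psi .$$
The rows of $L^{\mathrm T}\Theta$ are $\sqrt n\,w_j$, which proves the second claim. The first follows from (A.2). ∎

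### A.6. Proof of Theorem 4.4

We hide a sparse signal in the unknown variance and use a truncated second moment, following the approach of Ingster *et al.* [12].

Fix $b_1$ with $\max(b,b_\vartheta/2)<b_1<b_\vartheta$. Let $\widetilde X$ be a standard Gaussian $m\times p$ matrix, and let $J$ be a uniform subset of $\{k+1,\dots,p\}$ of size $s-k$. Put
$$a_0^2=2b_1\ln p/m,\qquad \delta=(s-k)a_0^2\to0,\qquad \theta=a_0\sum_{j\in J}\widetilde X_j .$$
Under $P_1$, let $y=\theta+\sqrt{1-\delta}\,z$ with an independent $z\sim N(0,I_m)$. Under $P_0$, let $y\sim N(0,I_m)$ be independent of $\widetilde X$.

**Lemma A.3.** *The total variation distance between the laws of $(\widetilde X,y)$ under $P_1$ and $P_0$ tends to zero.*

*Proof.* Choose $b_2>b_1$ and $\vartheta'>\vartheta$ with $(\sqrt{b_2}+\sqrt{\vartheta'})^2<1-\vartheta'$. Under both laws $y\sim N(0,I_m)$, independently of $J$. It suffices to bound the conditional distance uniformly over $y$ such that $t=a_0\|y\|$ satisfies $t^2\le2b_2\ln p$.

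Rotate the rows of $\widetilde X$ so that the first is $\zeta=\widetilde X^{\mathrm T}y/\|y\|$. Under $P_1$, given $(y,J)$, the rows are independent with covariance $I-a_0^2\mathbf 1_J\mathbf 1_J^{\mathrm T}$. The first has mean $t\mathbf 1_J$, and the others have mean zero. Replacing the covariance of the first row by $I$ changes one variance from $1-\delta$ to $1$. This costs $o(1)$ in total variation.

The likelihood ratio given $J$ is then $\mathcal L_J=\mathcal L_J'\prod_{j\in J}e^{t\zeta_j-t^2/2}$, where $\mathcal L_J'$ comes from the other rows. Let $q=\sqrt{2\vartheta'\ln p}$ and
$$\bar{\mathcal L}_J=\mathcal L_J\,1\{\max_{j\in J}\zeta_j\le t+q\}.$$
Then $E_0\bar{\mathcal L}_J\ge1-sp^{-\vartheta'}\to1$.

Suppose that $|J\cap J'|=l$. For each common index, bound one of its two factors by $e^{t^2/2+tq}$. Gaussian integration gives $E_0\mathcal L_J'\mathcal L_{J'}'=(1-a_0^4l^2)^{-(m-1)/2}\le e^{l\delta ma_0^2}$. Hence
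$$E_0\bar{\mathcal L}_J\bar{\mathcal L}_{J'}\le H^l,\qquad H=p^{\,b_2+2\sqrt{b_2\vartheta'}+2b_1\delta}.$$
For independent $J$ and $J'$, comparison of sampling without and with replacement [11] gives $EH^l\le\exp\{Hs^2/(p-k)\}$. This tends to one, because $b_2+2\sqrt{b_2\vartheta'}+2\vartheta'<1$.

The average of $\bar{\mathcal L}_J$ over $J$ therefore tends to one in $L^2(P_0)$. The part removed by truncation has mean $o(1)$, so the average of $\mathcal L_J$ tends to one in $L^1(P_0)$. ∎

*The design.* Let $X$ be $\widetilde X$ with its columns scaled to norm $\sqrt n$. This scaling does not change the set of sparse signals. By [19, Theorem 1], with probability tending to one,
$$\|\widetilde Xf\|_2/\sqrt m\ge\|f\|_2/4-9\sqrt{\ln p/m}\,\|f\|_1\quad\text{for all }f\in\mathbb R^p.$$
The scaling factors tend to one uniformly, and $s\ln p=o(n)$. So Condition 3 holds with $\kappa=1/5$, with probability tending to one.

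Let $\gamma_1,\dots,\gamma_k$ be an orthonormal basis for the span of the first $k$ columns. Independently of these, $\theta\sim N(0,\delta I_m)$. By Markov's inequality, we can fix a sequence of designs for which Condition 3 and both of the following hold:

- the law of $y$, mixed over $J$, is within $o(1)$ of $N(0,I_m)$ in total variation;
- with probability tending to one over $J$, $\|\theta\|^2=(1+o(1))n\delta$ and $\max_{j\le k}|\gamma_j^{\mathrm T}\theta|=o(1)$.

Note that $\sigma^2\delta=(2b_1+o(1))\rho_0^2$. Let $e_1,e_2,\dots$ be orthonormal curves.

We use the usual testing argument. Suppose that two priors put mass $1-o(1)$ on subsets of $\mathcal P$ whose targets are at least $2\eta$ apart, and that their mixtures are within $o(1)$ in total variation. Then every estimate has error at least $\eta$ with probability at least $1/2-o(1)$ at some point of $\mathcal P$.

*Part (a).* For $l\in\{k,k+1\}$, take
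$$\Theta^{(l)}=\sigma\sqrt{n\delta}\sum_{j<k}\gamma_je_j^{\mathrm T}+\sigma\theta e_l^{\mathrm T},\qquad \Gamma^{(l)}=\sigma^2\big(e_ke_k^{\mathrm T}+e_{k+1}e_{k+1}^{\mathrm T}-\delta e_le_l^{\mathrm T}\big).$$
Each signal has rank $k$, with all strengths equal to $(1+o(1))\sigma^2\delta\ge\mu$. The vector $Ye_l$ is distributed as $\sigma y$, so both mixtures are within $o(1)$ of the same law. The two projections $\Pi_k$ are at distance one. This proves (a).

*Part (b), first term.* Let $\Theta_0=2\sqrt{n\mu}\sum_{j\le k}\gamma_je_j^{\mathrm T}$ and $q=\lceil\nu^2/\sigma^2\rceil$. Let $\Gamma$ be $\nu^2/q$ times the projection onto $\operatorname{span}(e_{k+1},\dots,e_{k+q})$. Consider $\Theta_f=\Theta_0+\sqrt n\gamma_kf^{\mathrm T}$, with prior $f\sim N(0,\Gamma/(100n))$. These parameters belong to $\mathcal P$, and $\|f\|^2\le\mu$ with probability at least $0.99$.

For $\|f\|,\|f'\|\le\sqrt\mu$, the distance between the two targets is the sine of the angle between $2\sqrt\mu e_k+f$ and $2\sqrt\mu e_k+f'$. This is at least $2\|f-f'\|/(5\sqrt\mu)$. So the set of such $f$ for which a given estimate has error below $c_2\nu/\sqrt{n\mu}$ has diameter at most $5c_2\nu/\sqrt n$.

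The posterior of $f$ is Gaussian with covariance $\Gamma/(101n)$. By Anderson's inequality, that set has posterior probability at most $P(\chi_q^2\le2525c_2^2q)$. This is at most $1/2$ for a small absolute $c_2$. The error is therefore at least $c_2\nu/\sqrt{n\mu}$ with probability at least $0.49$.

*Part (b), second term.* We may assume $\sigma\sqrt{\mu/n}\le\rho_0^2$, since otherwise the first term dominates. Put
$$t^2=\tfrac12\min\{1,\mu'/(\sigma^2\delta)\},\qquad \bar e=\sqrt{1-t^2}\,e_k+te_{k+1}.$$
Compare the signal $\Theta_0$ and covariance $\sigma^2\bar e\bar e^{\mathrm T}$ with the signal $\Theta_0+\sigma\theta\bar e^{\mathrm T}$ and covariance $\sigma^2(1-\delta)\bar e\bar e^{\mathrm T}$. In both cases $Y=\Theta_0+\sigma y\bar e^{\mathrm T}$, so the two laws are within $o(1)$.

Let $\Pi$ and $\Pi'$ be the two targets, and let $G'$ be the operator $G$ of the second signal. Since $\sigma\|\Theta_0^{\mathrm T}\theta\|/n=o(\sigma^2\delta)$,
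$$G'=4\mu\Pi+\sigma^2\delta\,\bar e\bar e^{\mathrm T}+o(\sigma^2\delta),\qquad \langle e_{k+1},G'e_k\rangle=t\sigma^2\delta\{\sqrt{1-t^2}+o(1)\}.$$
For large $n$, $\sigma^2\delta\le2\mu$. Thus $\|G'\|\le7\mu$, and the $k$-th eigenvalue of $G'$ is at least $3\mu$. The next eigenvalue is at most $t^2\sigma^2\|\theta\|^2/n\le\min(\mu',9\mu/5)$, because removing the $e_{k+1}$ coordinate leaves a signal of rank at most $k$. So the second parameter belongs to $\mathcal P$.

Finally, $(I-\Pi')G'\Pi'=0$, which gives
$$t\sigma^2\delta/2\le\|(I-\Pi)G'\Pi\|\le2\|G'\|\,\|\Pi'-\Pi\|\le14\mu\|\Pi'-\Pi\| .$$
Since $t\sigma^2\delta\asymp\rho_0\min(\rho_0,\sqrt{\mu'})$, the testing argument gives the second term. Taking the larger of the two lower bounds proves (b). ∎

### A.7. Proof of Proposition 4.5

The bounds (A.8) and (A.9) need only Lemma A.1 for $Y$ and $\|L^{\mathrm T}E\|\le3\sigma\sqrt D$. These hold with probability at least $1-3e^{-x}$. For small $c_0$, they give $\eta_k\le g_k/10$.

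Choose the sign so that $\langle\widehat u_k,u_k\rangle\ge0$, and let $z=\widehat u_k-\langle\widehat u_k,u_k\rangle u_k$. For $j\ne k$, (A.9) gives $|\widehat\mu_k-\mu_j|\ge(g_k-2\eta_k)(\mu_j+\mu_k)$. Apply $Q^{-1}$ to $(\widehat\mu_kI-G)\widehat u_k=(\widehat G-G)\widehat u_k$, and project onto $u_k^\perp$. We obtain
$$(g_k-2\eta_k)\|Qz\|\le\eta_k\|Q\widehat u_k\|\le\eta_k\big(\sqrt{2\mu_k}+\|Qz\|\big).$$
Thus $\|Qz\|\le C\phi_k$. Since $1-\langle\widehat u_k,u_k\rangle\le\|z\|\le\|Qz\|/\sqrt{\mu_k}$, it follows that
$$\sqrt{\mu_k}\,\|\widehat u_k-u_k\|+n^{-1/2}\|\Theta(\widehat u_k-u_k)\|\le2\|Q(\widehat u_k-u_k)\|\le C\phi_k .$$
Together with (A.9), this bounds $\|\widehat w_k-w_k\|$. The two prediction bounds follow from $\|\Delta\|\le C\sqrt n\rho$ and the identities
$$\frac{X(\widehat\alpha_k-\alpha_k)}{\sqrt n}=\frac{\Delta\widehat u_k+\Theta(\widehat u_k-u_k)}{\sqrt{n\widehat\mu_k}}+\Big(\sqrt{\mu_k/\widehat\mu_k}-1\Big)\gamma_k,$$
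$$X(\widehat\beta_k-\beta_k)=\Delta\Pi_k^{\rm cov}+\sum_{j\le k}\big\{\Theta(\widehat u_j-u_j)\widehat u_j^{\mathrm T}+\Theta u_j(\widehat u_j-u_j)^{\mathrm T}\big\}.$$

For the last claim, let $b$ have at most $2s$ nonzero entries, and let $J$ index its $s$ largest entries in absolute value. Condition 3 gives $\|b\|_1\le2\|b_J\|_1\le2\sqrt{s/n}\,\|Xb\|_2/\kappa$. Apply this to $\widehat\alpha_k-\alpha_k$. Then apply it to $\widehat\beta_k(t)-\beta_k(t)$, square, and integrate over $t$. ∎
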